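# Inference in Functional Linear Quantile Regression: Infinite-Rank Covariates and the Optimal Sampling Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference in functional linear quantile regression when each of $n$ covariate curves is recorded with noise at $m$ random points. Li, Wang, Maity and Staicu derived limit distributions for the principal component estimator and for an adjusted Wald test of equal slopes across quantile levels. They assumed a covariance of finite rank and $m\gtrsim n^{c}$ with $c>5/4$. We remove the rank assumption and lower the sampling exponent for testing to its optimal value. For finite rank, $m/\sqrt n\to\infty$ suffices. For infinite rank, we obtain root-$n$ normality of the leading coefficients, and the null distribution and local power of the test. After a half-sample correction, the test attains the minimax separation rate $n^{-2s/(4s+1)}$ of fully observed curves once $m\gtrsim n^{2s/(4s+1)}$, where $s$ is a smoothness index. No test attains this rate when $m\log n$ is of smaller order.

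## 1. Introduction

Many studies pair a scalar outcome with a curve, and the curve may influence the tails of the outcome differently from its center. Functional quantile regression (fQR) describes such effects through a slope function that depends on the quantile level. A basic question is whether the slope really changes with the level. For vector covariates, Koenker and Bassett [13] answered it with a Wald test.

The linear fQR model goes back to Cardot et al. [2]. Kato [12] established minimax estimation rates for noise-free curves with well separated eigenvalues. Sang et al. [16] derived weak convergence and confidence bands for a penalized, smoothed estimator based on fully observed curves. In functional mean regression, minimax tests are studied in [8], and estimation from noisy discrete observations in [17, 18].

The closest work is that of Li et al. [14]. They regress on estimated functional principal component (fPC) scores and show that the estimator is asymptotically normal, with a variance inflation that cancels in the test for equal slopes. Their theorems require finitely many nonzero eigenvalues, all distinct, and more than $n^{5/4}$ points per curve. They leave the removal of the rank assumption open. We know of no later distribution theory for this test with noisy covariates of infinite rank.

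We make three contributions.

1. We extend the normal limit of [14] to infinite rank, keeping the root-$n$ rate. For finite rank, the sampling requirement drops to $m/\sqrt n\to\infty$ (Theorem 1).
2. We derive the null distribution and local power of the adjusted Wald test with a growing number of components and no eigenvalue spacing condition (Theorem 2).
3. We show that a corrected version of the test is minimax rate optimal, and we determine, up to a factor $\log n$, how many points per curve any rate optimal test needs (Theorem 3).

Several tools come from earlier work. Conditioning on the covariates to handle estimated regressors follows [12], and linearization in growing dimension follows [1, 7]. Expansions in a small measurement error variance appear in [3]. Our correction is the half-panel jackknife of [5], applied to the points of a curve; it is also related to the extrapolation method of [4]. The lower bounds use the random signs of Ingster [10] and oscillating perturbations of the kind used in deconvolution [6].

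Section 2 gives the model and the estimators, Section 3 the results, and Section 4 the proofs.

## 2. Methodology

### 2.1. Statistical framework

The data are $Y_i$ and $(t_{ij},W_{ij})$ for $i\le n$ and $j\le m$, where $W_{ij}=X_i(t_{ij})+e_{ij}$. The latent curve $X_i\in L^2[0,1]$ has mean zero and covariance operator $C$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and eigenfunctions $\phi_k$. We write $\|\cdot\|$ for $L^2$ and operator norms, and $|\cdot|$ for the Euclidean norm.

Fix $0<\tau_1<\dots<\tau_L<1$ with $L\ge2$, and suppose that
$$Q_{Y\mid X}(\tau_\ell)=\beta_{0\ell}+\langle\beta_\ell,X\rangle,\qquad \ell\le L.\tag{1}$$
Put $\xi_k=\langle X,\phi_k\rangle$ and $\beta_{k\ell}=\langle\beta_\ell,\phi_k\rangle$ for $k\ge1$, and $\varepsilon_\ell=Y-Q_{Y\mid X}(\tau_\ell)$. The hypothesis of interest is $H_0:\beta_1=\dots=\beta_L$. Departures from it are measured by
$$\Delta^2=\sum_{\ell<L}\mathrm E\langle\beta_\ell-\beta_{\ell+1},X\rangle^2 .$$

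### 2.2. Estimation procedure

Let $g$ be the density of the $t_{ij}$, and let $\Pi$ be the projection onto the span of orthonormal functions $\pi_1,\dots,\pi_J$. Each curve is reconstructed as
$$\widehat X_i=\sum_{k\le J}\Big\{\frac1m\sum_{j\le m}\frac{W_{ij}\pi_k(t_{ij})}{g(t_{ij})}\Big\}\pi_k .\tag{2}$$
We treat $g$ as known, and return to this point in Section 3.3. Take $m$ even. Let $\widehat X_i^{(1)}$ and $\widehat X_i^{(2)}$ be the same reconstruction from the observations with $j\le m/2$ and $j>m/2$, and set $\widehat X_i^{(0)}=\widehat X_i$.

Let $\bar X$ and $\widehat C$ be the sample mean and covariance (with divisor $n$) of the $\widehat X_i$, and let $(\widehat\lambda_k,\widehat\phi_k)$ be the eigenpairs of $\widehat C$. For $r\in\{0,1,2\}$, define
$$\widehat\xi_i^{(r)}=\big(1,\langle\widehat X_i^{(r)}-\bar X,\widehat\phi_1\rangle,\dots,\langle\widehat X_i^{(r)}-\bar X,\widehat\phi_K\rangle\big)^T,\qquad
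\widehat\theta_\ell^{(r)}\in\arg\min_\theta\sum_i\rho_{\tau_\ell}\big(Y_i-\theta^T\widehat\xi_i^{(r)}\big),$$
where $\rho_\tau(u)=u\psi_\tau(u)$ and $\psi_\tau(u)=\tau-1\{u\le0\}$. The estimator of [14] and its corrected version are
$$\widehat\theta_\ell=\widehat\theta_\ell^{(0)},\qquad
\widetilde\theta_\ell=2\widehat\theta_\ell^{(0)}-\tfrac12\big(\widehat\theta_\ell^{(1)}+\widehat\theta_\ell^{(2)}\big).$$
All three fits use the same eigenfunctions.

## 3. Theoretical properties

### 3.1. Assumptions

The constants $M_0$, $q\ge4$ and $\nu>1/2$ are fixed. The distribution and $m,K,J$ may depend on $n$.

- **A1.** The pairs $(Y_i,X_i)$ are i.i.d. and satisfy (1). The pairs $(t_{ij},e_{ij})$ are i.i.d., independent of these, and $\mathrm E(e\mid t)=0$.
- **A2.** The density of $Y$ given $X$ is bounded by $M_0$ and is $M_0$-Lipschitz in $y$. Its value $f_\ell(X)$ at $Q_{Y\mid X}(\tau_\ell)$ is at least $1/M_0$.
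- **A3.** We have $\sup_t\mathrm E|X(t)|^q\le M_0$, $\mathrm E(|e|^q\mid t)\le M_0$, and $\mathrm E|\langle X,v\rangle|^q\le M_0\langle Cv,v\rangle^{q/2}$ for all $v$.
- **A4.** For each $\ell$, $\beta_\ell=C^\nu v_\ell$ with $\|v_\ell\|\le M_0$.
- **B1.** The design density satisfies $g\ge1/M_0$.

The smoothness condition A4 replaces the finite-rank assumption. For a fixed law of finite rank, A4 holds for every $\nu$ once $\beta_\ell$ is taken in the range of $C$, and the last part of A3 follows from the first. The fourth moment of $e$, the lower bound on $g$ and the uniform Lipschitz bound are not among the stated conditions of [14].

To state the conditions on the tuning parameters, put
$$b_n=\|(I-\Pi)C\|,\qquad \eta_n=n^{-1/2}+m^{-1}+b_n,\qquad
\kappa_n=\sum_k\frac{\lambda_k}{\lambda_k+\lambda_K}+\frac J{m\lambda_K}.$$

- **C1.** $\sup_t\sum_{k\le J}\pi_k(t)^2=O(J)$ and $J=O(m)$.
- **C2.** $\lambda_K>0$, $\ \sqrt K\eta_n\log n/\lambda_K\to0$, and $\kappa_n^3=O(n^{1-4/q})$.
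- **C3.** The bandwidth $h$ in Section 3.3 satisfies $\sqrt Kh\to0$ and $\sqrt Kh\,n^{2/q}/\log n\to\infty$.

The choice $h=K^{-1/2}/\log n$ always satisfies C3. The biases of the two estimators are controlled by
$$B_n=B_n^0+\frac1{m\lambda_K^{1/2}},\qquad
\widetilde B_n=B_n^0+\frac{\eta_n}{m\lambda_K^{3/2}},\qquad\text{where } B_n^0=\lambda_{K+1}^{\nu+1/2}+b_n+\frac1m .$$

**Example 1 (finite rank).** Let the law be fixed, with rank $p_0$ and Lipschitz eigenfunctions. Take $K=p_0$, $q=4$ and the histogram basis with $J=m$. Then $B_n\asymp1/m$. If $m/\sqrt n\to\infty$, then C1 and C2 hold and $\sqrt nB_n\to0$.

**Example 2 (infinite rank).** Fix $g$, $a>1$, $\nu>1$ and $q\ge4a/(a-1)$. Let $\mathcal P$ be the class of laws satisfying A1–A4, B1 and
$$M_0^{-1}k^{-a}\le\lambda_k\le M_0k^{-a},\qquad \|Cv\|_{H^a}\le M_0\|v\|,$$
where $H^a$ is the Sobolev space. Brownian motion has such a covariance with $a=2$. Let $\Pi$ project onto piecewise polynomials of degree $\lceil a\rceil$ on equal cells, so that $b_n\lesssim J^{-a}$.

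Take $K\asymp n^{1/(3a)}$ and $J\asymp n^{1/6}K$, and let $m/\sqrt n\to\infty$. Then $\lambda_K\asymp n^{-1/3}$, $b_n=o(n^{-1/2})$ and $\kappa_n\asymp K$. Hence C1 and C2 hold and $\sqrt n\widetilde B_n\to0$. If $m/n^{2/3}\to\infty$, then also $\sqrt nB_n\to0$.

### 3.2. Asymptotic distribution

Set $\xi_0=\lambda_0=1$, and let $\mathcal L$ be the mean-square closure of the variables $c+\langle v,X\rangle$. For $\lambda_k>0$, A2 and the Riesz theorem give a unique $A_{k\ell}(X)\in\mathcal L$ such that
$$\mathrm E(f_\ell A_{k\ell}Z)=\mathrm E(\xi_kZ)/\lambda_k\qquad\text{for all }Z\in\mathcal L.\tag{3}$$
Define also
$$d_{0\ell}(X)=\langle\beta_\ell,X\rangle,\qquad
d_{k\ell}(X)=\xi_k\sum_{j\ge1,\,j\ne k}\frac{\beta_{j\ell}\,\xi_j}{\lambda_k-\lambda_j}\quad(k\ge1).$$

**Theorem 1.** *Assume A1–A4, B1, C1 and C2 for a law that does not depend on $n$. Fix $p\le K$ with $\lambda_1>\dots>\lambda_{p+1}$, and choose signs so that $\langle\widehat\phi_k,\phi_k\rangle\ge0$. If $\sqrt nB_n\to0$, then for $0\le k\le p$ and $\ell\le L$,*
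$$\sqrt n(\widehat\theta_{k\ell}-\beta_{k\ell})=\frac1{\sqrt n}\sum_i\big\{A_{k\ell}(X_i)\psi_{\tau_\ell}(\varepsilon_{i\ell})+d_{k\ell}(X_i)\big\}+o_p(1).$$
*These variables are jointly asymptotically normal with mean zero and covariances*
$$\Omega_{\ell\ell'}\mathrm E(A_{k\ell}A_{k'\ell'})+\mathrm E(d_{k\ell}d_{k'\ell'}),\qquad\Omega_{\ell\ell'}=\tau_\ell\wedge\tau_{\ell'}-\tau_\ell\tau_{\ell'}.$$
*The same holds for $\widetilde\theta$ if $\sqrt n\widetilde B_n\to0$.*

For finite rank, the two terms reduce to the sandwich and inflation terms derived in [14]. The exception is $d_{0\ell}$, which is absent there and comes from centering at $\bar X$.

### 3.3. Adjusted Wald test

Stack the $\widehat\theta_\ell$ into $\widehat\zeta$. Let $R$ be the matrix that drops the intercepts and takes differences between consecutive levels. It has $K_L=K(L-1)$ rows. Put $\widehat D_0=\operatorname{diag}(1,\widehat\lambda_1,\dots,\widehat\lambda_K)$, and, with $\widehat\xi_i=\widehat\xi_i^{(0)}$, use Powell's estimator [15]
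$$\widehat D_{1\ell}=\frac1{2nh}\sum_i1\{-h<Y_i-\widehat\theta_\ell^T\widehat\xi_i\le h\}\,\widehat\xi_i\widehat\xi_i^T.$$
Let $\widehat\Gamma$ have blocks $\Omega_{\ell\ell'}\widehat D_{1\ell}^{-1}\widehat D_0\widehat D_{1\ell'}^{-1}$. The adjusted Wald statistic is
$$T_n=n(R\widehat\zeta)^T(R\widehat\Gamma R^T)^{-1}R\widehat\zeta .$$
The corrected statistic $\widetilde T_n$ uses the $\widetilde\theta_\ell$ and the same $\widehat\Gamma$. Both tests reject above the $(1-\alpha)$ quantile of $\chi^2_{K_L}$. The degrees of freedom in [14, Theorem 2] should also be read as $K(L-1)$.

Let $\mathcal G$ be the $\sigma$-field generated by all $X_i,t_{ij},e_{ij}$, and put
$$\theta_\ell^*=\big(\beta_{0\ell}+\langle\beta_\ell,\bar X\rangle,\langle\beta_\ell,\widehat\phi_1\rangle,\dots,\langle\beta_\ell,\widehat\phi_K\rangle\big)^T.$$
Let $\Lambda_n$ be $T_n$ computed with $\theta_\ell^*$ in place of $\widehat\theta_\ell$ and $n^{-1}\sum_if_\ell(X_i)\widehat\xi_i\widehat\xi_i^T$ in place of $\widehat D_{1\ell}$.

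**Theorem 2.** *Assume A1–A4, B1, C1–C3 and $nB_n^2=o(\sqrt K)$.*

1. *Under $H_0$, $\ \sup_x|P(T_n\le x)-P(\chi^2_{K_L}\le x)|\to0$.*
2. *If $n\Delta^2=O(\sqrt K)$, the Kolmogorov distance between the law of $T_n$ given $\mathcal G$ and the noncentral law $\chi^2_{K_L}(\Lambda_n)$ tends to zero in probability.*
3. *If $n\Delta^2/\sqrt K\to\infty$, the power tends to one.*

*The same statements hold for $\widetilde T_n$ if $n\widetilde B_n^2=o(\sqrt K)$.*

Eigenvalues may be tied, and $K$ may be bounded or divergent. By part 2, the inflation term does not affect local power either. In Example 1, the condition $m/\sqrt n\to\infty$ cannot be weakened for $T_n$; see the remark after the proof of Theorem 2.

If $g$ is bounded but unknown, one can omit the division by $g$ in (2). This amounts to using the covariate $gX$, the errors $g(t)e$ and the slopes $\beta_\ell/g$, which leaves $H_0$ and $\Delta$ unchanged. Theorem 2 then applies if its assumptions hold for the transformed model. In Example 1 they do whenever $g$ is Lipschitz.

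### 3.4. Optimality

Consider the class $\mathcal P$ of Example 2, with $M_0$ sufficiently large, and put
$$s=a(\nu+1/2),\qquad\Delta_n^*=n^{-2s/(4s+1)}.$$
A sequence of tests *separates at* $\Delta_n$ if its rejection probability tends to $\alpha\in(0,1)$ uniformly over the null laws in $\mathcal P$, and to one uniformly over the laws in $\mathcal P$ with $\Delta\ge\Delta_n$.

**Theorem 3.**

1. *Let $\Delta_n/\Delta_n^*\to\infty$. For suitable $K,J,h$, the test based on $\widetilde T_n$ separates at $\Delta_n$ if $m\gtrsim n^{2s/(4s+1)}$. The test based on $T_n$ does so if $m\ge n^{2/3}$.*
2. *For any $m\to\infty$, the corrected test applied to a suitable number of the curves separates at $\Delta_n$ whenever $\Delta_n/(\Delta_n^*+m^{-1})\to\infty$.*
3. *For any $m\ge1$, let $\Delta_n=o\{\Delta_n^*+(m\log n)^{-1}\}$. Then every sequence of tests with asymptotic level $\alpha$ on the null laws in $\mathcal P$ has worst-case power at most $\alpha+o(1)$ over the laws in $\mathcal P$ with $\Delta\ge\Delta_n$.*

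Thus the critical sampling exponent is $2s/(4s+1)$, which is below $1/2$. The proof also gives rank-two alternatives with $\sqrt n\Delta\to\infty$ that no test can detect when $m\log n=o(\sqrt n)$. The exponent $1/2$ in Example 1 is therefore optimal among all tests.

We do not close the logarithmic gap between parts 2 and 3. Our choice of $K$ depends on $s$, and adaptation is not addressed.

## 4. Proofs

We write $\mathbb E_n$ for the average over $i$, and $\|x\|_n^2=\mathbb E_nx^2$. Put $\lambda=\lambda_K$, $C_\lambda=C+\lambda I$, $m_0=m$ and $m_1=m_2=m/2$. Let $\widehat P$ project onto $\widehat\phi_1,\dots,\widehat\phi_K$, and let $\widehat Q=I-\widehat P$. The indices $\ell$ and $r$ are omitted when they are fixed.

The lemmas assume A1–A4, B1, C1, C2 and $nB_n^{0\,2}=O(\sqrt K)$. Define
$$\varrho_n=\sqrt K+\frac{\sqrt n}{m\sqrt\lambda},\qquad\bar z_n=\kappa_n^{1/2}n^{1/q}.$$
Since $\operatorname{tr}C\lesssim1$, we have $K/2\le\kappa_n\lesssim1/\lambda$ and $\varrho_n^2\lesssim\sqrt K/\lambda$. Hence C2 gives
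$$\frac{K^3}n\to0,\qquad\varrho_n^2\eta_n\to0,\qquad\frac{K\varrho_n\log n}{\sqrt n}\to0,\qquad\frac{K\bar z_n}{\sqrt n}\lesssim n^{-1/q}.\tag{4}$$

### 4.1. Proofs of the theorems

**Proof of Theorem 1.** We first describe the estimated scores, then linearize the estimators, and finally identify the limit. The first two steps also serve for Theorem 2.

*Step 1 (Estimated scores).* Define $N:L^2\to\mathbb R^K$ by $(Nv)_k=\widehat\lambda_k^{-1/2}\langle v,\widehat\phi_k\rangle$, and put
$$z_i^{(r)}=\widehat D_0^{-1/2}\widehat\xi_i^{(r)}=\big(1,N(\widehat X_i^{(r)}-\bar X)\big),\qquad H^{(r)}=\mathbb E_nfz^{(r)}z^{(r)T},\qquad H=H^{(0)}.$$
Since $\mathbb E_nz^{(0)}z^{(0)T}=I$, the eigenvalues of $H$ lie in $[1/M_0,M_0]$.

Let $U_i=\widehat X_i^{(r)}-\Pi X_i$. Then $Y_i-\theta^{*T}\widehat\xi_i^{(r)}=\varepsilon_i-s_i$, where
$$s_i=u_i+w_i,\qquad u_i=\langle\beta,U_i\rangle,\qquad w_i=\langle\beta,(\Pi-I)X_i\rangle-\langle\widehat Q\beta,\widehat X_i^{(r)}-\bar X\rangle .$$
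Given $\mathcal G$, the $z_i$ and $s_i$ are constants and the $Y_i$ are independent. Put
$$p_i=P(\varepsilon_i\le s_i\mid\mathcal G),\qquad S^{(r)}=\sqrt n\,\mathbb E_nz\,(p-1\{\varepsilon\le s\}),\qquad M^{(r)}=\sqrt n\,\mathbb E_nz\,(p-\tau).$$

**Lemma 1.** *The following hold for all $r,r'$.*

*(a) $\|\widehat C-C\|=O_p(\eta_n)$, $\ \max_i|z_i|=O_p(\bar z_n)$, and $\sup_{|v|=1}\mathbb E_n|v^Tz|^3=O_p(1)$.*

*(b) $\|\mathbb E_nz^{(r)}z^{(r')T}-I\|+\|H^{(r)}-H\|=O_p(\eta_n/\lambda)$.*

*(c) $\|w\|_n=O_p(B_n^0)+o_p(n^{-1/2})$, and $\bar s:=\{\mathbb E_n(|s|\wedge1)^3\}^{1/3}=o_p(1/\varrho_n)$.*

*(d) There is a function $\gamma$, not depending on $r$, such that $|N\gamma|=O_p(\lambda^{-1/2})$ and*
$$M^{(r)}=\frac{\sqrt n}{m_r}(0,N\gamma)+O_p(\sqrt nB_n^0)+o_p(1).$$

*Step 2 (Linearization).*

**Lemma 2.** *We have*
$$\sqrt n\widehat D_0^{1/2}(\widehat\theta^{(r)}-\theta^*)=(H^{(r)})^{-1}(S^{(r)}-M^{(r)})+o_p(1)=O_p(\varrho_n).$$
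*Under C3, also $\|\widehat D_0^{-1/2}\widehat D_1\widehat D_0^{-1/2}-H\|=o_p(K^{-1/2})$.*

Write either estimator as $\check\theta=\sum_rc_r\widehat\theta^{(r)}$, with $c=(1,0,0)$ or $c=(2,-\frac12,-\frac12)$, and let $S=\sum_rc_rS^{(r)}$. Its conditional second moment shows that $|S^{(r)}|=O_p(\sqrt K)$. Lemma 2, Lemma 1(b) and C2 now give
$$\sqrt n\widehat D_0^{1/2}(\check\theta_\ell-\theta_\ell^*)=H_\ell^{-1}S_\ell+\mu_\ell+o_p(1),\qquad\mu_\ell=-\sum_rc_r(H_\ell^{(r)})^{-1}M_\ell^{(r)}.\tag{5}$$
The vector $\mu_\ell$ is $\mathcal G$-measurable. For $\widehat\theta$, Lemma 1(d) gives $|\mu_\ell|=O_p(\sqrt nB_n)+o_p(1)$.

For $\widetilde\theta$ we have $\sum_rc_r/m_r=0$, so the leading terms in Lemma 1(d) cancel once each $H^{(r)}$ is replaced by $H$. This replacement costs $O_p\{(\eta_n/\lambda)\sqrt n/(m\sqrt\lambda)\}$. Hence $|\mu_\ell|=O_p(\sqrt n\widetilde B_n)+o_p(1)$.

*Step 3 (The limit).* Fix $k\le p$, and write $A=A_{k\ell}(X)$, $z=z^{(0)}$ and $\widehat\lambda_0=1$. Let $\widehat v=H^{-1}\mathbb E_n(z\widehat\xi_k)/\widehat\lambda_k$. This is $\widehat\lambda_k^{-1/2}$ times the $k$th column of $H^{-1}$, so (5) gives
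$$\sqrt n(\check\theta_k-\theta_k^*)=\widehat v^TS+o_p(1).$$
We claim that
$$\|\widehat v^Tz-A\|_n=o_p(1).\tag{6}$$

For fixed $c$ and $v$, the variable $c+\langle\widehat Pv,\widehat X-\bar X\rangle$ is linear in $z$. By (10) below, its empirical distance from $c+\langle v,X\rangle$ is $O_p(\eta_n^{1/2}+\widehat\lambda_{K+1}^{1/2})=o_p(1)$. Since $A\in\mathcal L$, it follows that $\inf_x\|x^Tz-A\|_n=o_p(1)$. By A2, the weighted least squares coefficient $v^\circ=H^{-1}\mathbb E_n(fzA)$ therefore satisfies $\|v^{\circ T}z-A\|_n=o_p(1)$.

Since $\lambda_k$ is simple for $1\le k\le p$, Lemma 1(a) gives $\|\widehat\xi_k-\xi_k\|_n=o_p(1)$. Bessel's inequality then yields
$$H(v^\circ-\widehat v)=\mathbb E_n(zZ)+o_p(1),\qquad Z=fA-\xi_k/\lambda_k.$$
By (3), $\mathrm EZ=0$ and $\mathrm E(\widehat XZ)=\Pi\,\mathrm E(XZ)=0$. Let $Z'=Z1\{|Z|\le M\}$. Bessel's inequality bounds $|\mathbb E_nz(Z-Z')|$ by $\|Z-Z'\|_n$. Separating mean and fluctuation, (11) and (12) below give
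$$|\mathbb E_nzZ'|\lesssim\{\mathrm E(Z-Z')^2\}^{1/2}+O_p(M\sqrt{\kappa_n/n})+o_p(1).$$
Letting $n\to\infty$ and then $M\to\infty$ proves (6).

By Lemma 1(b), (6) also holds for $z^{(1)}$ and $z^{(2)}$. Given $\mathcal G$, the difference $\widehat v^TS^{(r)}-\sqrt n\,\mathbb E_nA\psi_\tau(\varepsilon)$ is centered, with variance at most a constant times
$$\|\widehat v^Tz^{(r)}-A\|_n^2+\mathbb E_n(\widehat v^Tz^{(r)})^2(|s|\wedge1).$$
This is $o_p(1)$ by Hölder's inequality and Lemma 1(a), (c). As $\sum_rc_r=1$, we obtain $\widehat v^TS=\sqrt n\,\mathbb E_nA\psi_\tau(\varepsilon)+o_p(1)$.

It remains to expand $\theta_k^*-\beta_{k\ell}$. For $k=0$, it equals $\langle\beta,\bar X\rangle=\mathbb E_nd_{0\ell}+o_p(n^{-1/2})$ by (10). For $k\ge1$, put $y_k=\sum_{j\ne k}(\lambda_k-\lambda_j)^{-1}\beta_{j\ell}\phi_j$. First-order perturbation at a simple eigenvalue [9, 11] gives
$$\langle\beta,\widehat\phi_k-\phi_k\rangle=\langle(\widehat C-C)\phi_k,y_k\rangle+O(\|\widehat C-C\|^2)=\mathbb E_n\langle\widehat X,\phi_k\rangle\langle\widehat X,y_k\rangle+O_p(n^{-1}).$$
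Here we used $\langle C\phi_k,y_k\rangle=0$ and $\eta_n=O(n^{-1/2})$. The variable $\langle\widehat X,\phi_k\rangle\langle\widehat X,y_k\rangle-d_{k\ell}(X)$ has mean $O(b_n+m^{-1})=o(n^{-1/2})$, and its variance is $o(1)$ by (10). This proves the representation.

The central limit theorem gives the normal limit. The cross covariances vanish because $\mathrm E\{\psi_{\tau_\ell}(\varepsilon_\ell)\mid X\}=0$. ∎

**Proof of Theorem 2.** Let $T$ denote either statistic. It is unchanged when all coefficients are rescaled by $\widehat D_0^{1/2}$ and $\widehat\Gamma$ is rescaled accordingly. Let $\Gamma$ have blocks $\Omega_{\ell\ell'}H_\ell^{-1}H_{\ell'}^{-1}$. The eigenvalues of $\Gamma$ and of $RR^T$ are bounded away from zero and infinity. Define
$$F=(R\Gamma R^T)^{-1/2}R,\qquad x^*=(\sqrt n\widehat D_0^{1/2}\theta_\ell^*)_\ell,\qquad G=F(H_\ell^{-1}S_\ell)_\ell,\qquad\mu=F\{x^*+(\mu_\ell)_\ell\}.$$
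Then $\Lambda_n=|Fx^*|^2$. Equation (5) and Lemma 2 give
$$\sqrt T=\{1+o_p(K^{-1/2})\}\{|G+\mu|+o_p(1)\},\qquad|\mu|=\Lambda_n^{1/2}+o_p(K^{1/4}).\tag{7}$$

*Step 1 (Noncentrality).* Under $H_0$, $\Lambda_n=0$ exactly. In general, with $\beta_\ell^\circ=\beta_\ell-\beta_{\ell+1}$,
$$\Lambda_n\asymp|Rx^*|^2=n\sum_{\ell<L}\|\langle\widehat P\beta_\ell^\circ,\widehat X-\bar X\rangle\|_n^2 .$$
The variable inside the norm is the empirically centered version of $\langle\beta^\circ_\ell,X\rangle+\langle\beta^\circ_\ell,U\rangle+w_\ell-w_{\ell+1}$. By A3, the sample variance of the first term is $1+o_p(1)$ times its variance.

By A4, $\|\beta_\ell^\circ\|^2=\langle C^{1/2}\beta_\ell^\circ,C^{\nu-1/2}(v_\ell-v_{\ell+1})\rangle\lesssim\Delta$. So the second term has empirical norm $O_p(\sqrt{\Delta/m})$. Using $\sqrt n/m=o(K^{1/4})$ and Lemma 1(c), we conclude that
$$|Rx^*|=\sqrt n\Delta\{1+o_p(1)\}+o_p(K^{1/4}).\tag{8}$$

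*Step 2 (Chi-square approximation).* Every indicator in $S_\ell^{(r)}$ has the form $1\{Y_i\le\cdot\}$. Therefore
$$\operatorname{Cov}(S_\ell^{(r)},S_{\ell'}^{(r')}\mid\mathcal G)=\mathbb E_nz^{(r)}z^{(r')T}\big(p_\ell^{(r)}\wedge p_{\ell'}^{(r')}-p_\ell^{(r)}p_{\ell'}^{(r')}\big).$$
Since $|p_i-\tau|\lesssim|s_i|\wedge1$, Hölder's inequality and Lemma 1 show that this is $\Omega_{\ell\ell'}I+o_p(K^{-1/2})$ in operator norm. Hence $\operatorname{Cov}(G\mid\mathcal G)=I+o_p(K^{-1/2})$.

Given $\mathcal G$, the vector $G$ is a sum of $n$ independent centered vectors $G_i$, and
$$\sum_i\mathrm E(|G_i|^3\mid\mathcal G)\lesssim n^{-1/2}\sum_r\mathbb E_n|z^{(r)}|^3=O_p(K^{3/2}n^{-1/2})=o_p(1).$$

Suppose $|\mu|^2=O_p(\sqrt K)$, and let $\chi$ be smooth with compact support. The map $x\mapsto\chi\{(|x+\mu|^2-K_L)/\sqrt{K_L}\}$ has third derivative bounded uniformly in $K$ and $\mu$, because $|x+\mu|\lesssim\sqrt K$ on its support. Replace the $G_i$ one at a time by Gaussian vectors with the same conditional covariances. By Taylor's formula, the conditional expectation of this map changes by $o_p(1)$ in total.

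The resulting Gaussian vector can be coupled within $o_p(1)$ of a standard one, which changes the squared norm by $o_p(\sqrt K)$. Also, (7) gives $T=|G+\mu|^2+o_p(\sqrt K)$.

For $\Lambda=O(\sqrt{K_L})$, the laws of $\{\chi^2_{K_L}(\Lambda)-K_L\}/\sqrt{K_L}$ are tight. Their limit points are continuous and are unaffected by changing $\Lambda$ by $o(\sqrt{K_L})$. Passing to subsequences and applying Pólya's theorem, we obtain parts 1 and 2 from (7) and (8).

*Step 3 (Consistency).* Step 2 with $\mu=0$ shows that $|G|^2=K_L+O_p(\sqrt K)$. Moreover, $G^T\mu=O_p(|\mu|)$. Thus $T-K_L=|\mu|^2\{1+o_p(1)\}+O_p(\sqrt K)$ under the hypothesis of part 3, and (8) gives $|\mu|^2/\sqrt K\to\infty$ in probability. The critical value is $K_L+O(\sqrt K)$, so the power tends to one. ∎

**Remark.** Let $X(t)\equiv x$ with $x$ a random sign, $g=\pi_1=1$, $J=K=1$, $L=2$ and $e\sim N(0,1)$. Let $Y=x+\epsilon$, where the two conditional quantiles of $\epsilon$ do not depend on $x$, and its conditional density equals a constant $f_\ell(x)$ near the $\ell$th one. Then $H_0$ holds, $w_i=0$, and $p_i-\tau=f_\ell(x_i)u_i$ for all $i$ with probability tending to one.

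If $m/\sqrt n\to c\in(0,\infty)$, then $M_\ell^{(0)}\to(0,\mathrm Ef_\ell/c)$ in probability. The slope coordinate of $\mu_\ell$ therefore tends to
$$-c^{-1}(\mathrm Ef_\ell)^2\big/\big[(\mathrm Ef_\ell)^2-\{\mathrm E(xf_\ell)\}^2\big].$$
These limits differ when $f_1$ is constant in $x$ and $f_2$ is not. By Step 2, $T_n$ then has a noncentral chi-square limit under $H_0$.

**Proof of Theorem 3.** *Parts 1 and 2.* Put $K_*=n^{2/(4s+1)}$, so that $\Delta_n^*=K_*^{-s}$ and $n\Delta_n^{*2}=\sqrt{K_*}$. Choose $\iota_n\to\infty$ with $\iota_n\le\min(\log n,\Delta_n/\Delta_n^*)$, and take
$$K\asymp\iota_nK_*,\qquad J\asymp K_*^{s/a},\qquad h=K^{-1/2}/\log n.$$
If $m\gtrsim K_*^s$, then $J=O(m)$ and $\eta_n+B_n^0\lesssim K_*^{-s}$. Since $s>3a/2>a+1/2$, both $\eta_n/\lambda^{3/2}$ and $\sqrt K\eta_n\log n/\lambda$ tend to zero.

Next, $s/a-s+a<1$ gives $J/(m\lambda)\lesssim K$, so $\kappa_n\asymp K$. As $6/(4s+1)<1/a\le1-4/q$, condition C2 holds. Finally,
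$$n\widetilde B_n^2\lesssim\sqrt{K_*}=o(\sqrt K),\qquad n\Delta_n^2/\sqrt K\to\infty.$$
If $m\ge n^{2/3}$, then also $B_n\lesssim K_*^{-s}$, because $(2s+a)/(4s+1)<2/3$.

Theorem 2 applies along every sequence of laws in $\mathcal P$, which gives the uniformity in part 1. For part 2, apply part 1 to $\min\{n,\lfloor m^{(4s+1)/(2s)}\rfloor\}$ curves.

*Part 3.* Let $X=\sum_kk^{-a/2}x_k\phi_k$, where $\phi_k$ is the trigonometric basis with $\phi_1=1$. The $x_k$ are independent, $x_1\sim N(0,1)$, and the others are random signs. Let $e\sim N(0,1)$. The conditions of $\mathcal P$ on the covariate hold, with A3 following from Khintchine's inequality.

Write $\Phi$ and $\varphi$ for the standard normal distribution and density, and $y_\ell=\Phi^{-1}(\tau_\ell)$. By passing to subsequences, it suffices to treat the two terms of the bound separately.

*(a) The term $\Delta_n^*$.* Under the null law, $Y=\epsilon\sim N(0,1)$ is independent of $X$. Let $k=\lceil K_*\rceil$ and $\gamma^2=c^2/(n\sqrt k)$ with $c$ small. For $\sigma\in\{\pm1\}^k$, consider
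$$Y=(1+t_\sigma)\epsilon,\qquad t_\sigma=\gamma\sum_{j\le k}\sigma_jx_{j+1}.$$
Since $|t_\sigma|\le\gamma k\to0$, both (1) and A2 hold. Moreover, $\|C^{-\nu}\beta_\ell\|^2\lesssim\gamma^2k^{2s+1}\lesssim c^2$ and $\Delta^2\asymp k\gamma^2\asymp c^2\Delta_n^{*2}$.

Reveal $X$ to the tester, and let $\mathcal R_\sigma$ be the likelihood ratio of one observation. Writing $t=t_\sigma$ and $t'=t_{\sigma'}$, a Gaussian integral gives
$$\mathrm E_0(\mathcal R_\sigma\mathcal R_{\sigma'})=\mathrm E\{1-(2t+t^2)(2t'+t'^2)\}^{-1/2}=1+2\gamma^2\sigma^T\sigma'+O(k^2\gamma^4).$$
The cubic terms vanish by symmetry. As $nk^2\gamma^4\to0$, the uniform mixture over $\sigma$ of the $n$-sample laws has chi-square divergence from the null at most
$$e^{o(1)}\cosh(2n\gamma^2)^k-1\le e^{2c^4+o(1)}-1.$$
If $\Delta_n=o(\Delta_n^*)$, these alternatives eventually satisfy $\Delta\ge\Delta_n$ for every fixed $c$. Letting $c\downarrow0$ gives the claim.

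*(b) The term $(m\log n)^{-1}$.* Let $Y=x_1+\epsilon$. Under the null law, $\epsilon\sim N(0,1)$ is independent of $X$. Under the alternative, its distribution function given $X$ is $\Phi+x_2\Upsilon$, where
$$\Upsilon(y)=c\,\omega^{-2}e^{-y^2}\sin\{\omega(y-y_2)\}.$$
Here $\omega$ is the smallest positive number with $\omega^2\ge12(m+1)\log n$ and $|\sin\{\omega(y_1-y_2)\}|=1$. For a small fixed $c$, we have $|\Upsilon'|\le\varphi/2$ and $|\Upsilon|+|\Upsilon''|\lesssim c$, so A2 holds.

Every function of the sign $x_2$ is affine in $x_2$. Hence (1) holds with bounded slopes in the span of $\phi_1$ and $\phi_2$, and A4 follows.

The $\tau_2$ quantiles of $\Phi\pm\Upsilon$ both equal $y_2$. Their $\tau_1$ quantiles lie on opposite sides of $y_1$, each at distance at least $|\Upsilon(y_1)|$, since the densities are at most one. Therefore
$$\Delta\gtrsim\omega^{-2}\asymp(m\log n)^{-1}.$$

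Reveal all $x_k$ with $k\ge2$. These and the $(t_j,W_j)$ have the same joint law in both models. Given them, $x_1$ is normal with variance $v=1/(m+1)$ and is independent of $\epsilon$. Writing $\varphi_v$ for the $N(0,v)$ density, the total variation distance for one subject is at most
$$\|\Upsilon'*\varphi_v\|_1\le\|\Upsilon*\varphi_{v/2}\|_1\,\|\varphi_{v/2}'\|_1\lesssim\omega^{-2}v^{-1/2}e^{-\omega^2v/6}\lesssim n^{-2}.$$
The middle bound holds because the convolution of $e^{-y^2+\mathrm i\omega y}$ with $\varphi_{v/2}$ has modulus
$$(1+v)^{-1/2}\exp\Big\{-\frac{y^2}{1+v}-\frac{\omega^2v}{4(1+v)}\Big\}.$$
The distance between the two $n$-sample laws thus tends to zero. The argument is unchanged if the terms with $k\ge3$ are deleted from $X$, which gives the rank-two claim in Section 3.4. ∎

### 4.2. Proofs of lemmas

**Proof of Lemma 1.** *Moment bounds.* Given $X$, the function $U$ is an average of $m_r$ i.i.d. centered terms. Its conditional covariance is $\Sigma(X)/m_r$, with $\Sigma(X)$ not depending on $r$. For $\|v\|=1$, C1 gives $\sup_t|\Pi v(t)|\lesssim\sqrt J$. Rosenthal's inequality, Jensen's inequality, A3 and B1 then yield
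$$\mathrm E|\langle U,v\rangle|^q\lesssim m^{-q/2}\mathrm E\Big\{\int(1+X^2)(\Pi v)^2\Big\}^{q/2}+m^{1-q}\mathrm E\int(1+|X|^q)|\Pi v|^q\lesssim m^{-q/2}.\tag{9}$$
By Minkowski's inequality, $\mathrm E\|U\|^q\lesssim(J/m)^{q/2}$. With A3, this gives
$$\mathrm E\|\widehat X^{(r)}\|^q\lesssim1,\qquad\mathrm E|\langle\widehat X^{(r)}-X,v\rangle|^q\lesssim(b_n+m^{-1})^{q/2}\|v\|^q.\tag{10}$$

For large $n$ we have $\|\Pi C\Pi-C\|\le2b_n\le\lambda/2$, so $\Pi C\Pi+\lambda I\le2C_\lambda$. The eigenvalues of $\Pi C\Pi$ do not exceed those of $C$. Hence $\operatorname{tr}(C_\lambda^{-1}\Pi C\Pi)\le2\kappa_n$. For $V=C_\lambda^{-1/2}\widehat X^{(r)}$, it follows from A3, (9), $m\lambda\to\infty$ and Minkowski's inequality that
$$\sup_{\|v\|=1}\mathrm E|\langle V,v\rangle|^q\lesssim1,\qquad\mathrm E\|V\|^q\lesssim\kappa_n^{q/2}.\tag{11}$$

*Parts (a) and (b).* Let $f^\circ$ be $1$ or $f$. Conditional centering of $U$, together with (9), (10) and Chebyshev's inequality in Hilbert–Schmidt norm, gives
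$$\mathbb E_nf^\circ\widehat X^{(r)}\otimes\widehat X^{(r')}=\mathrm E(f^\circ\,\Pi X\otimes\Pi X)+O_p(\eta_n),\qquad\mathbb E_nf^\circ\widehat X^{(r)}=\mathrm E(f^\circ\,\Pi X)+O_p(n^{-1/2}).$$
The first bound is in operator norm. In particular, $\|\widehat C-C\|=O_p(\eta_n)=o_p(\lambda)$. With probability tending to one, Weyl's inequality gives $\widehat\lambda_K\ge\lambda/2$. Since $N\widehat CN^*=I$, on this event
$$\|N\|^2\le2/\lambda,\qquad\|NC_\lambda^{1/2}\|\le2.\tag{12}$$
Also $|N\bar X|=o_p(1)$. Multiplying the preceding expansions by $N$ proves (b).

By (11), $\max_i\|V_i\|=O_p(\bar z_n)$. Let $V'=V1\{\|V\|\le M\bar z_n\}$. The function $|x|^3$ is $3M^2\bar z_n^2$-Lipschitz on $[-M\bar z_n,M\bar z_n]$, so symmetrization and contraction give
$$\mathrm E\sup_{\|v\|\le1}\mathbb E_n|\langle V',v\rangle|^3\lesssim1+M^2\bar z_n^2\sqrt{\kappa_n/n}\lesssim1+M^2,$$
where the last step uses C2. With (12), this proves (a).

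*Part (c).* Let $\lambda_+=\lambda_{K+1}+\eta_n$. The standing bound on $B_n^0$ implies $\lambda_+\to0$. We have $\|\widehat QC\|\le\widehat\lambda_{K+1}+\|\widehat C-C\|=O_p(\lambda_+)$. For $0<x\le1$, Jensen's inequality in the spectral measure of $C$ gives $\|\widehat QC^x\|\le\|\widehat QC\|^x$. For $x>1$, since $\widehat Q$ commutes with $\widehat C$,
$$\|\widehat QC^x\|\le\widehat\lambda_{K+1}\|\widehat QC^{x-1}\|+\|\widehat C-C\|\,\|C\|^{x-1}.$$
Induction yields $\|\widehat Q\beta\|=O_p(\lambda_+^\nu+\eta_n)$, with no use of eigenvalue spacings. By the expansions above,
$$\|\langle\widehat Q\beta,\widehat X^{(r)}-\bar X\rangle\|_n=O_p\{\lambda_+^{1/2}(\lambda_+^\nu+\eta_n)\}=O_p(\lambda_{K+1}^{\nu+1/2})+o_p(\eta_n).$$
By A4, the other term of $w$ has standard deviation at most a constant times
$$\|C^{1/2}(I-\Pi)C^{1/2}\|=\|(I-\Pi)C(I-\Pi)\|\le b_n .$$
This proves the bound on $\|w\|_n$. Consequently,
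$$\bar s\le(\mathbb E_n|u|^3)^{1/3}+\|w\|_n^{2/3}=O_p(m^{-1/2}+K^{1/6}n^{-1/3}).$$
By (4), $\varrho_n=o(m^{1/2}\wedge n^{1/4})$ and $K=o(n^{1/3})$, so $\varrho_n\bar s=o_p(1)$.

*Part (d).* By A2, $p_i-\tau=f(X_i)u_i+O(u_i^2+|w_i|)$. Part (b) implies $|\mathbb E_nzy|=O_p(\|y\|_n)$ for any $y_1,\dots,y_n$. By (9) and (c), the remainder therefore contributes $O_p(\sqrt nB_n^0)+o_p(1)$ to $M^{(r)}$.

Next, $\sqrt n\,\mathbb E_nfu=O_p(m^{-1/2})$, and
$$\mathrm E(\widehat X^{(r)}fu)=\gamma/m_r,\qquad\gamma=\mathrm E\{f(X)\Sigma(X)\}\beta.$$
By (9), $\|\gamma\|\lesssim1$. Finally, (9), (11) and (12) give
$$\big|\sqrt n\,N(\mathbb E_n-\mathrm E)\widehat X^{(r)}fu\big|\le2\big\|\sqrt n(\mathbb E_n-\mathrm E)Vfu\big\|=O_p(\sqrt{\kappa_n/m})=o_p(1).$$
This proves (d). ∎

**Proof of Lemma 2.** We argue conditionally on $\mathcal G$.

*Step i (A maximal inequality).* Let $I_i(\delta)=1\{\varepsilon_i\le l_i(\delta)\}-1\{\varepsilon_i\le l_i'(\delta)\}$, where $l_i$ and $l_i'$ are $1$-Lipschitz on a ball in $\mathbb R^{K+1}$ of radius at most $n$. Let $v$ range over at most $9^{K+1}$ values. Suppose that $|a_i(v)|\le\bar a$ and $\sum_ia_i(v)^2\mathrm EI_i(\delta)^2\le\sigma^2$. Then, with probability $1-O(1/n)$,
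$$\max_v\sup_\delta\Big|\sum_ia_i(v)\{I_i(\delta)-\mathrm EI_i(\delta)\}\Big|\lesssim\sigma\sqrt{K\log n}+\bar aK\log n.\tag{13}$$

Indeed, on an $n^{-2}$-net with at most $(3n^3)^{K+1}$ points, this follows from Bernstein's inequality and a union bound. Moving $\delta$ to its nearest net point changes the mean by $O(\bar a/n)$. It changes $I_i$ only if $\varepsilon_i$ lies within $n^{-2}$ of $l_i$ or $l_i'$ at that point. The number of such $i$ has mean $O(1/n)$, so Bernstein's inequality bounds it by $O(K\log n)$ at all net points simultaneously. This proves (13).

Below, $v$ ranges over a $1/4$-net of the unit sphere, which controls both vector norms and quadratic forms. The Lipschitz condition holds because $\max_i|z_i|/\sqrt n=o_p(1)$.

*Step ii (The estimator).* In the parameter $\delta=\sqrt n\widehat D_0^{1/2}(\theta-\theta^*)$, the convex objective has the subgradient $-\Psi(\delta)$, where
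$$\Psi(\delta)=\sqrt n\,\mathbb E_nz\,\psi_\tau(\varepsilon-s-z^T\delta/\sqrt n).$$
By Lemma 1, $\Psi(0)=S^{(r)}-M^{(r)}=O_p(\varrho_n)$. Fix $M$ and let $|\delta|\le M\varrho_n$. By A2, Hölder's inequality and Lemma 1,
$$\big|\mathrm E\{\Psi(\delta)-\Psi(0)\mid\mathcal G\}+H^{(r)}\delta\big|=O_p(\bar s\varrho_n+\varrho_n^2/\sqrt n)=o_p(1)$$
uniformly in $\delta$. Apply (13) with $a_i(v)=v^Tz_i/\sqrt n$, $\ \bar a=O_p(\bar z_n/\sqrt n)$ and $\sigma^2=O_p(\varrho_n/\sqrt n)$. By (4),
$$\sup_{|\delta|\le M\varrho_n}|\Psi(\delta)-\Psi(0)+H^{(r)}\delta|=o_p(1).$$

Let $\delta^\circ=(H^{(r)})^{-1}\Psi(0)$. For each $x>0$, with probability tending to one, $v^T\Psi(\delta^\circ+xv)<0$ for all unit vectors $v$. By convexity, the objective is then larger at $\delta^\circ+x'v$ than at $\delta^\circ+xv$ for all $x'>x$. Every minimizer therefore lies within $x$ of $\delta^\circ$, which proves the first assertion.

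*Step iii (The matrix $\widehat D_1$).* Take $r=0$ and define
$$\widehat H(\delta)=(2h)^{-1}\mathbb E_n1\{-h<\varepsilon-s-z^T\delta/\sqrt n\le h\}zz^T.$$
Uniformly over $|\delta|\le M\varrho_n$, A2, Lemma 1, C3 and (4) give
$$\|\mathrm E\{\widehat H(\delta)\mid\mathcal G\}-H\|=O_p(h+\bar s+\varrho_n/\sqrt n)=o_p(K^{-1/2}).$$

Apply (13) with $a_i(v)=(v^Tz_i)^2/(2nh)$, $\ \bar a=O_p\{\bar z_n^2/(nh)\}$ and $\sigma^2=O_p\{\bar z_n/(nh)\}$. Since $\sqrt K\lesssim\bar z_n$, the fluctuation multiplied by $\sqrt K$ is $O_p(\sqrt{x_n}+x_n)$, where
$$x_n=\frac{\bar z_n^2K^{3/2}\log n}{nh}\lesssim\frac{n^{-2/q}\log n}{\sqrt Kh}\to0$$
by (4) and C3. Evaluating $\widehat H$ at the minimizer from Step ii proves the second assertion. ∎
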